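\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{A parity law for the exact path of optimal changepoint models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized least squares segmentation of $N$ data can only return the model sizes that are optimal for some penalty. There are efficient algorithms for listing these sizes, but little is known about which sizes appear. We prove that for a step function in Gaussian noise the list obeys a parity law. With probability tending to one, no penalty yields an odd number of extra changepoints until that number reaches $N^{1/3}$, up to logarithmic factors, and at that point the law breaks down. For noise density proportional to $\exp(-|x|^\beta)$, $0<\beta\le2$, the exact exponent is $1/(1+2^{\beta/2})$. We also bound the gaps between selected sizes, and prove that the fraction of sizes that are selected converges to a constant strictly between zero and one.
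\end{abstract}

\section{Introduction}

In this paper we study which model sizes can be selected in the optimal segmentation of a data sequence $z_1,\dots,z_N$. Write $\bar z_I$ for the mean of the data on an interval $I$ of indices. The loss of the best model with $k$ segments and the model selection function are
\begin{equation}
L_k=\min_{I_1,\dots,I_k}\sum_{i=1}^k\sum_{j\in I_i}(z_j-\bar z_{I_i})^2,
\qquad
k^*(\lambda)=\min\argmin_{1\le k\le N}\,(L_k+\lambda k),
\end{equation}
where $I_1,\dots,I_k$ ranges over the partitions of $[1,N]$ into intervals. We call a size \emph{selectable} if it equals $k^*(\lambda)$ for some $\lambda>0$.

\citet{HV} compute the selectable sizes $K_1<\dots<K_{M_N}$ from the losses in linear time, using exactly $W_N=2N-1-M_N$ iterations of a while loop. They give synthetic losses that attain the extremes $M_N=2$ and $M_N=N$, and they plot $W_N$ for optimal segmentations of real data. Their theory treats the losses as an arbitrary decreasing sequence. We ask what happens when the losses come from noisy data: \emph{which sizes does the algorithm discard, and how many?}

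Suppose that the data are a step function with $k_0$ segments plus independent noise, and define
\begin{equation}
E_N=\min\{m\ge1 : m\text{ is odd and }k_0+m\text{ is selectable}\},\qquad \min\emptyset=\infty.
\end{equation}
We show that $E_N$ grows like a power of $N$, and we find the power (Table~\ref{tab}). For example, on pure Gaussian noise the algorithm discards \emph{every even size} below $N^{1/3-o(1)}$, and keeps some even size below $N^{1/3+o(1)}$.

Since this concerns the whole path, it applies to any rule for choosing $\lambda$, including cross-validation and penalties learned from labels. No such rule is likely to overestimate the number of changes by one, three or five. The same holds for strictly increasing concave penalties, which reduce to linear ones through a supporting line \citep{Killick}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
Noise & First odd excess $E_N$ & Upper bound on $\PP(k_0+1\text{ is selectable})$\\
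\hline
Gaussian & $N^{1/3}$ & $N^{-1/2}$\\
Laplace & $N^{\sqrt2-1}$ & $N^{-1/\sqrt2}$\\
Density $\propto e^{-|x|^\beta}$ & $N^{1/(1+2^{\beta/2})}$ & $N^{-2^{-\beta/2}}$
\end{tabular}
\caption{The parity law for bounded $k_0$, up to powers of $\log N$.}
\label{tab}
\end{table}

The Gaussian exponent has a short heuristic explanation. At unit variance, cutting out one extreme observation costs two changepoints, and this pays off at about $Ne^{-\lambda}$ places. Cutting out two adjacent observations separately costs three changepoints, and pays off at about $Ne^{-3\lambda/2}$ places. The second count reaches one when the first is $N^{1/3}$. The difficulty is to exclude every other way of producing an odd number, at all scales and all penalties, when there are already polynomially many false changes. We do this by proving that the segment \emph{lengths} alternate between long and short.

\subsection{Existing results and related work}

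The selectable sizes are the vertices of the lower convex hull of the points $(k,L_k)$ \citep{Lavielle}. \citet[Section~3.4]{Haynes} discuss an example in which several sizes are skipped. We know of no earlier asymptotic description of the overfitted sizes that are selectable under a noise model.

The statistical literature mostly identifies penalties for which $k^*(\lambda)=k_0$, such as $(2+\epsilon)\log N$ for standard Gaussian noise \citep{Yao,Boysen,Wang,Zheng}. Those results stop where the first false change appears, which is where ours begin. The closest result to our parity law follows from two classical limits for standard Gaussian noise. One changepoint reduces the loss by about $2\log\log N$ \citep{YaoDavis}, whereas the best interval reduces it by about $2\log N$ \citep{SV}. Hence size $2$ is skipped with high probability. We extend this from one size to the full range in which it holds.

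Several of our tools are standard. Comparing an optimal partition with its local modifications is the usual route to consistency \citep{Boysen,Wang}. \citet{FR} point out that the square loss puts extreme outliers in their own segments, and Lemma~\ref{lem:spike} is a version of this with a sharp threshold. Lemma~\ref{lem:blocks} is in the spirit of the generic uniqueness results of \citet{Wittich}. Section~\ref{sec:clusters} uses a moment comparison for Gaussian mixtures \citep{ENT}, a sparse grid of intervals as in scan statistics \citep{Walther}, and an elementary ordered form of the disjoint occurrence inequality of \citet{BK}.

\subsection{Important definitions}

Fix $\beta\in(0,2]$ and $\delta>0$, and put
\[
\kappa=2^{-\beta/2}\in[\tfrac12,1),\qquad
\gamma=\frac{\kappa}{1+\kappa}=\frac1{1+2^{\beta/2}},\qquad
\ell=\log N,\qquad H=\ell^{1/\beta},\qquad w=\lceil H^{10}\rceil .
\]
We assume throughout that $z_j=\mu_j+\varepsilon_j$, where the $\varepsilon_j$ are independent with density proportional to $e^{-|x|^\beta}$. Rescaling the data does not affect the selectable sizes, so this choice of scale is harmless. The deterministic mean $\mu$ is constant on the \emph{true segments} $(\tau_{i-1},\tau_i]$, where $0=\tau_0<\dots<\tau_{k_0}=N$. Each true segment has at least $H^{11}$ points, and each jump of $\mu$ has absolute value at least $\delta$. The letter $C$ denotes constants that depend only on $\beta$ and $\delta$ and may change from line to line. We take $N$ sufficiently large in terms of $\beta$ and $\delta$.

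An \emph{optimal partition} of an interval $B$ minimizes the loss on $B$ plus $\lambda$ times the number of segments. By default $B=[1,N]$. A \emph{changepoint} is the last point of any segment but the final one. Let $k_B^*(\lambda)$ be the smallest size of an optimal partition of $B$. This function is non-increasing and right continuous, and its left limit is the largest such size. We call
\[
g_B(\lambda)=k_B^*(\lambda-)-k_B^*(\lambda)
\]
the \emph{gap} at $\lambda$, and we call $\lambda$ a \emph{breakpoint} if the gap is positive. The \emph{level} of a penalty is $s=(2\lambda)^{\beta/2}$. We write $\lambda_s$ for the penalty of level $s$, so that $\lambda_s^{\beta/2}=\kappa s$.

For an interval $I\subset[1,N]$ let $X(I)=|I|^{-1/2}\,|\sum_{j\in I}\varepsilon_j|$. We say that $I$ is \emph{near} an integer $x$ if its distance from $x$ is at most $3w|I|$. A \emph{cluster at $x$} is a family of one to four disjoint intervals near $x$. Its \emph{weight} is the sum of $X(I)^\beta$ over these intervals. A sequence of clusters is \emph{ordered} if each lies entirely to the left of the next.

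\subsection{Contributions and organization}

Section~\ref{sec:det} gives three elementary properties of optimal partitions, and Section~\ref{sec:noise} gives the estimates on the noise. Our main contribution is the parity law (Section~\ref{sec:parity}). If $k_0\le N^\gamma$, then Theorems~\ref{thm:parity} and~\ref{thm:sharp} give
\begin{equation}\label{eq:main}
\PP\big(N^\gamma/\ell^{C}\le E_N\le N^\gamma\ell^{C}\big)\longrightarrow1,
\end{equation}
and they also determine the lower tail of $E_N$ above $k_0$, up to logarithmic factors. Our second contribution is a count of the selectable sizes (Section~\ref{sec:count}). We show that for well separated changes the gaps above $k_0$ are polylogarithmic, and that $M_N/N$ and $W_N/N$ have limits strictly between their best and worst cases. Section~\ref{sec:discussion} discusses what remains open.

\section{Structure of optimal partitions}\label{sec:det}

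\subsection{Splitting and merging segments}

\begin{lemma}[Local optimality]\label{lem:local}
Consider an optimal partition of any interval, at a penalty $\lambda$ of level $s$.
\begin{enumerate}
\item[(a)] If $A$ is a subinterval of a segment $I$, then $|A|(\bar z_A-\bar z_I)^2\le2\lambda$. The bound improves to $\lambda$ if $A$ contains an endpoint of $I$.
\item[(b)] Let $I_1,\dots,I_r$ be consecutive segments, $c\in\mathbb R$, and $y_i=|I_i|(\bar z_{I_i}-c)^2$. For $r=2,3,4$ the sum $\sum_iy_i^{\beta/2}$ is at least $\kappa s$, $s$, $(1+\kappa)s$ respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
Fitting $A$ by its own mean reduces the loss by $|A|(\bar z_A-\bar z_I)^2$. It adds at most two segments, or at most one if $A$ contains an endpoint. This proves (a).

Fitting all $r$ segments by $c$ increases the loss by $\sum y_i$ and saves $r-1$ segments, so $\sum y_i\ge(r-1)\lambda$. The function $y\mapsto y^{\beta/2}$ is increasing, concave and subadditive, which settles $r=2,3$. For $r=4$, the numbers $y_1+y_2$ and $y_3+y_4$ are each at least $\lambda$ and have sum at least $3\lambda$. By concavity, the sum of their powers is at least $\lambda^{\beta/2}+(2\lambda)^{\beta/2}=(1+\kappa)s$.
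\end{proof}

\subsection{Segment lengths alternate unless they form a cluster}

Consecutive intervals $I_1,\dots,I_r$ with lengths $n_1,\dots,n_r$ form a \emph{zigzag} if $r$ is odd and
\[
n_1>n_2<n_3>n_4<\dots<n_r .
\]
We allow $r=1$. The intervals with even index are the \emph{valleys}. The next observation is the source of the parity law.

\begin{lemma}[Obstructions to a zigzag]\label{lem:zigzag}
If $I_1,\dots,I_r$ do not form a zigzag, then $n_1\le n_2$, or $n_r\le n_{r-1}$, or some four consecutive intervals form a cluster at one of their points.
\end{lemma}
\begin{proof}
Suppose that $r\ge2$ and none of the three alternatives holds. If $n_i\le n_{i+1}\le n_{i+2}$, then $i\ge2$. The intervals $I_{i-1},\dots,I_{i+2}$ are then at distances $1$, $0$, $n_i$, $n_i+n_{i+1}$ from the first point of $I_i$. All four are near that point, a contradiction. By symmetry $n_i\ge n_{i+1}\ge n_{i+2}$ is also impossible. Starting from $n_1>n_2$, the lengths therefore fall and rise alternately and strictly. The last step is a rise, so $r$ is odd.
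\end{proof}

\subsection{Separate blocks have separate breakpoints}

\begin{lemma}[Gaps come from one block]\label{lem:blocks}
Almost surely the following holds for every $\lambda>0$ and every division of $[1,N]$ into intervals, called blocks. If every optimal partition at $\lambda$ refines the blocks, then the optimal partitions are exactly the concatenations of optimal partitions of the blocks. Moreover $g_{[1,N]}(\lambda)=\sum_Bg_B(\lambda)$, and at most one term is non-zero.
\end{lemma}
\begin{proof}
The penalized cost is additive over blocks, which gives everything but the last claim. The loss of a partition $P$ of $B$ is a quadratic form $F_P$ in $(z_j)_{j\in B}$ of rank $|B|-|P|$. A breakpoint of $B$ equals $(F_P-F_{P'})/(|P'|-|P|)$ for two partitions of different sizes, and this is a non-zero quadratic form. A common breakpoint of two disjoint intervals thus requires two non-zero forms in disjoint variables to be equal. There are finitely many such equations, and each has probability zero.
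\end{proof}

\section{Theoretical analysis of the noise}\label{sec:noise}

\subsection{Heavy clusters are rare}\label{sec:clusters}

By Bernstein's theorem on completely monotone functions, $\varepsilon_j$ has the law of $\sqrt{V_j}\,\zeta_j$, with $\zeta_j$ standard normal and $V_j>0$ independent of it. For a unit vector $a$ and $p\ge2$, Jensen's inequality gives
\[
\EE|\langle a,\varepsilon\rangle|^p=\EE|\zeta_1|^p\;\EE\Big(\sum_ja_j^2V_j\Big)^{p/2}\le\EE|\varepsilon_1|^p=\frac{\Gamma((p+1)/\beta)}{\Gamma(1/\beta)}.
\]
Markov's inequality with $p=\beta u$ and Stirling's formula then give
\begin{equation}\label{eq:tail}
\PP\big(|\langle a,\varepsilon\rangle|^\beta\ge u\big)\le C(1+u)^{1/\beta}e^{-u}\qquad(u\ge0),
\end{equation}
the case $u<2/\beta$ being trivial. Subadditivity (for $\beta\le1$) or the mean value theorem (for $1<\beta\le2$) shows that
\begin{equation}\label{eq:perturb}
(u^{1/\beta}+2/H)^\beta\le u+C\qquad(0\le u\le4\ell).
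\end{equation}
In the same range of $u$ it follows that
\begin{equation}\label{eq:lower}
\PP\big(u^{1/\beta}+1/H\le\varepsilon_1\le u^{1/\beta}+2/H\big)\ge\ell^{-C}e^{-u}.
\end{equation}

\begin{lemma}[Cluster bound]\label{lem:cluster}
There is a constant $C_1>0$ such that, for all $u\le3\ell$ and all integers $x_1,\dots,x_n$, the probability that there are ordered clusters of weight at least $u$ at $x_1,\dots,x_n$ is at most $(\ell^{C_1}e^{-u})^n$.
\end{lemma}
\begin{proof}
We may assume $u\ge0$. We first show that, for each $x$,
\begin{equation}\label{eq:one}
\PP\big(X(I)^\beta\ge u\text{ for some $I$ near }x\big)\le\ell^Ce^{-u}.
\end{equation}
If $I=(p,q]$ and $2^i\le|I|<2^{i+1}$, round $p$ up and $q$ down to multiples of $\lceil2^i/w\rceil$. This gives $I'\subset I$ with $|I'|\ge(1-2/w)|I|$. The normalized indicator vectors of $I$ and $I'$ are at distance at most $2/\sqrt w$. Apply \eqref{eq:tail} with threshold $6\ell$ to the direction of their difference. Outside an event of probability $\ell^CN^{-4}$, we get $|X(I)-X(I')|\le CH/\sqrt w\le1/H$ for all $I$. By \eqref{eq:perturb}, $X(I)^\beta\ge u$ then implies $X(I')^\beta\ge u-C$. For $I$ near $x$ and a given $i$, each endpoint of $I'$ has $O(w^2)$ possible values. A union bound over these $O(w^4\ell)$ intervals proves \eqref{eq:one}.

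Next fix sites $y_1,\dots,y_r$ and thresholds $u_1,\dots,u_r\in[0,3\ell]$. Put $T_0=0$. Let $T_j$ be the smallest right endpoint of an interval $I\subset(T_{j-1},N]$ near $y_j$ with $X(I)^\beta\ge u_j$, or $\infty$ if there is none. These are stopping times, and the noise after $T_{j-1}$ is independent of the past. Hence \eqref{eq:one} gives $\PP(T_r<\infty)\le\prod_j\ell^Ce^{-u_j}$. If disjoint intervals with the required properties occur from left to right, then $T_r<\infty$.

Finally, record for each cluster the list of values $\lfloor\min(X(I)^\beta,u)\rfloor$, from left to right. There are at most $4(3\ell+1)^4$ possible lists per cluster, and each has sum at least $u-4$. Summing the product bound over the lists proves the lemma.
\end{proof}

\subsection{Spikes become segments of their own}

Let $R=(21\beta^{-1}\log\ell)^{1/\beta}$ and $s_0=(20R)^\beta$, so that $\log\ell\le s_0\le C\log\ell$. The \emph{window} of a site $p$ is $[p-w,p+w]$. For $s\ge s_0$ we call $p$ an \emph{$s$-spike} if its window lies in a true segment and
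\[
\varepsilon_p\ge s^{1/\beta}+1/H,\qquad-\varepsilon_p\le\varepsilon_{p+1}\le0,\qquad
X(I)\le R\ \text{ for all intervals } I\subset[p-w,p+w]\setminus\{p,p+1\}.
\]
The last condition is independent of the first two. It has probability at least $1/2$, by \eqref{eq:tail} and a union bound. By \eqref{eq:lower}, for $s\le4\ell$ a site whose window lies in a true segment is an $s$-spike with probability at least $\ell^{-C}e^{-s}$.

\begin{lemma}[Typical noise]\label{lem:good}
There are a constant $C_2>0$ and an event $G$ with $\PP(G)\ge1-3/N$ on which:
\begin{enumerate}
\item[(G1)] No cluster at a site of $[1,N]$ has weight $5\ell/2$ or more. In particular $X(I)\le CH$ for all $I$.
\item[(G2)] For every interval $V\subset[1,N]$ and $u\le3\ell$, an ordered sequence of clusters of weight at least $u$ at increasing sites of $V$ has at most $\ell^C(1+|V|e^{-u})$ terms.
\item[(G3)] For every $s\in[s_0,3\ell]$, every subinterval of $[1,N]$ with at least $\ell^{C_2}e^s$ points contains an $s$-spike.
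\end{enumerate}
\end{lemma}
\begin{proof}
We check that each property fails with probability at most $1/N$. For (G1) this follows from Lemma~\ref{lem:cluster}.

For (G2) it suffices to treat integers $u\ge0$. Let $n=\lceil4\ell+e^2\ell^{C_1}|V|e^{-u}\rceil$. A sequence with $n$ terms exists with probability at most $\binom{|V|}{n}(\ell^{C_1}e^{-u})^n\le e^{-n}\le N^{-4}$. Now sum over $V$ and $u$.

For (G3) it suffices to find $\lceil s\rceil$-spikes. An interval $V$ with $|V|\ge100w$ contains at least $|V|/(10w)$ disjoint windows that lie in true segments. Their centers are spikes independently. If $|V|\ge\ell^{C_2}e^s$ and $C_2$ is large, the probability that none is an $\lceil s\rceil$-spike is at most $N^{-4}$. Now sum over $V$ and $\lceil s\rceil$.
\end{proof}

We record two consequences, valid on $G$ for any optimal partition of level $s\le3\ell$. First, if $A$ is a subinterval of a segment $I$ and $\mu$ has the constant value $\mu_A$ on $A$, then Lemma~\ref{lem:local}(a) and (G1) give
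\begin{equation}\label{eq:fit}
|\bar z_I-\mu_A|\le CH/\sqrt{|A|}.
\end{equation}
Second, if an interval $V$ meets $j$ true segments, then
\begin{equation}\label{eq:count}
\#\{\text{segments contained in }V\}\le\ell^C(j+|V|e^{-s}).
\end{equation}
To see this, arrange these segments in consecutive groups of four, leaving at most three over. All but at most $j-1$ groups lie in a true segment. In such a group, take the shorter of the two middle segments. Together with its two neighbors it forms a cluster at one of its endpoints, of weight at least $s$ by Lemma~\ref{lem:local}(b). Now apply (G2).

\begin{lemma}[Spikes are isolated]\label{lem:spike}
On $G$, let $p$ be an $s$-spike with $s\le3\ell$, and let $0<\lambda\le\lambda_s$. Then $\{p\}$ is a segment of every optimal partition at $\lambda$. If also $|\varepsilon_{p+1}|\ge\max(20R,\sqrt\lambda+1/H)$, then so is $\{p+1\}$.
\end{lemma}
\begin{proof}
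Shift the data so that $\mu=0$ on the window. Let $I$ be the segment containing $p$. Lemma~\ref{lem:local}(a) gives $\bar z_I\ge\varepsilon_p-\sqrt{2\lambda}\ge1/H$. By \eqref{eq:fit}, $I$ has at most $CH^4<w/2$ points in the window, so it lies inside the window.

Suppose that $|I|\ge2$. Since $0\le\varepsilon_p+\varepsilon_{p+1}\le\varepsilon_p$, we have $X(I)\le\varepsilon_p/\sqrt2+2R$. As $\varepsilon_p\ge20R$, this gives $X(I)^2\le\frac23\varepsilon_p^2$. Change the fit to $z_p$ at $p$ and to $0$ on the rest of $I$. The loss decreases by $\varepsilon_p^2-X(I)^2>100R^2$.

We now restore the number of segments. Let $A$ be one of the at most two intervals that make up $I\setminus\{p\}$, and let $J$ be the segment next to $I$ on that side. We merge $A$ and $J$ as follows.
\begin{itemize}
\item If $J$ lies in the window, change its fit to $0$. It contains neither $p$ nor $p+1$, so the loss increases by $X(J)^2\le R^2$.
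\item Otherwise $J$ has at least $w/2$ points in the window, so $|\bar z_J|\le CH/\sqrt w$ by \eqref{eq:fit}. Change the fit on $A$ to $\bar z_J$. The loss increases by at most $|A|\bar z_J^2+2|\bar z_J|\sqrt{|A|}\,X(A)\le C/H\le R^2$.
\end{itemize}
The new partition has the original size and a smaller loss, a contradiction.

For the second claim, $p+1$ is now the first point of its segment $I$. The endpoint case of Lemma~\ref{lem:local}(a) gives $|\bar z_I|\ge1/H$. If $|I|\ge2$, then as before $|I|\le CH^4$ and $X(I)\le|\varepsilon_{p+1}|/\sqrt2+R$. The same modification, made only on the right of $p+1$, gives a contradiction.
\end{proof}

\section{Parity of the selected models}\label{sec:parity}

\subsection{Optimal partitions zigzag between the true changes}

For $0\le t\le3\ell/2$, let $Q_t$ be the event that there is no cluster of weight at least $\kappa t$ at any of $\tau_0,\dots,\tau_{k_0}$, and none of weight at least $(1+\kappa)t$ at any site of $[1,N]$. By Lemma~\ref{lem:cluster},
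\begin{equation}\label{eq:Q}
\PP(Q_t^c)\le\ell^{C_1}\big[(k_0+1)e^{-\kappa t}+Ne^{-(1+\kappa)t}\big].
\end{equation}

\begin{lemma}[Shape of optimal partitions]\label{lem:shape}
On $G\cap Q_t$, every optimal partition of level $s\in[t+\log\ell,\,3\ell]$ is a concatenation of $k_0$ zigzags, and the $i$th zigzag ends within $CH^2$ of $\tau_i$. Each valley and its two neighbors form a cluster of weight at least $s-C$ at the first point of the valley. In particular $k^*(\lambda_s)-k_0$ is even and non-negative, and $k^*(\lambda_{3\ell})=k_0$.
\end{lemma}
\begin{proof}
\emph{Every true change is found.} Let $\tau$ be a true change with jump $\Delta$, and let $h$ be the minimum of $w$ and the distance from $\tau$ to the set of changepoints. If $h\ge1$, the intervals $(\tau-h,\tau]$ and $(\tau,\tau+h]$ lie in one segment, so \eqref{eq:fit} gives $|\Delta|\sqrt h\le CH$. Since $|\Delta|\ge\delta$, we obtain $h\le CH^2<w$ and $h|\Delta|\le CH^2$.

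Let $\hat\tau$ be a changepoint nearest to $\tau$. Moving the jump of $\mu$ from $\tau$ to $\hat\tau$ changes any sum of the $\mu_j$ by at most $CH^2$. On an interval of at least $w$ points, two such moves change the sum divided by the square root of the length by at most $1/H$.

\emph{No other changepoint is within $2w$ of $\tau$.} Otherwise, let $p<q$ be the two changepoints nearest to $\tau$. They are consecutive, and the three segments that they delimit cover $\tau$ and $\tau+1$. Cutting these segments at $\tau$ gives three or four intervals $A$. Each is within $2w+1$ of $\tau$, so they form a cluster at $\tau$. Fit each by $c_A=\mu_\tau$ or $c_A=\mu_{\tau+1}$, according to its side of $\tau$. This saves one segment, so optimality gives
\[
\sum_A|A|(\bar z_A-c_A)^2\ge\lambda_s .
\]
If $\mu=c_A$ on $A$, the corresponding term is $X(A)^2$. If not, $A$ reaches past a neighboring true change $\tau'$ but not past $\hat\tau'$. Then $|A|\ge w$, and the term is at most $(X(A)+1/H)^2$. By subadditivity and \eqref{eq:perturb}, the cluster has weight at least $\kappa s-C>\kappa t$. This contradicts $Q_t$.

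\emph{The pieces are zigzags.} The points $\hat\tau$ cut the partition into $k_0$ pieces. Let $I_1,\dots,I_r$ be the segments of one piece, and let $c$ be the mean of the corresponding true segment. A segment adjacent to some $\hat\tau$ has at least $w$ points, and $\mu=c$ on every other segment of the piece. In the notation of Lemma~\ref{lem:local}(b), we therefore have $y_i^{\beta/2}\le X(I_i)^\beta+C$ for every $i$.

If $|I_1|\le|I_2|$, these two segments form a cluster of weight at least $\kappa s-C$ at the point $\tau_j$ that precedes the true segment. This is excluded by $Q_t$, and the case $|I_r|\le|I_{r-1}|$ is symmetric. Four consecutive segments that formed a cluster would have weight at least $(1+\kappa)s-C$, which is also excluded. By Lemma~\ref{lem:zigzag} the piece is a zigzag.

A valley is shorter than its neighbors, so all three are near its first point. Their weight is at least $s-C$ by Lemma~\ref{lem:local}(b). At $s=3\ell$, property (G1) rules out any valley. Finally, the size of the partition is $k_0$ plus twice the number of valleys.
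\end{proof}

In such a partition every one-point segment is a valley. Indeed, any other segment is either strictly longer than a neighbor or is a whole piece.

\subsection{Odd numbers of extra changes are not selected}

\begin{theorem}[Parity law]\label{thm:parity}
For every integer $m\ge1$,
\[
\PP(E_N\le m)\le\ell^C\,(k_0+m)\,(m/N)^\kappa .
\]
\end{theorem}
\begin{proof}
Define $s$ by $\ell^{C_2}e^s=N/(4m)$, and put $t=s-\log\ell$. We may assume $s\ge s_0$, since otherwise $m/N\ge\ell^{-C}$ and the bound is trivial. Then $0\le t\le\ell$. We claim that $E_N>m$ on $G\cap Q_t$.

By (G3) there are at least $2m$ different $s$-spikes. At level $s$ they are one-point segments by Lemma~\ref{lem:spike}, hence valleys. Thus $k^*(\lambda)>k_0+m$ for all $\lambda\le\lambda_s$. By Lemma~\ref{lem:shape}, $k^*(\lambda)-k_0$ is even for $\lambda_s\le\lambda\le\lambda_{3\ell}$, and $k^*(\lambda)\le k_0$ for larger $\lambda$. This proves the claim. The theorem follows from $\PP(G^c)\le3/N$ and from \eqref{eq:Q} with $e^{-t}=4\ell^{C_2+1}m/N$.
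\end{proof}

\subsection{The exponent is exact}

Write $\pi_m=m(m/N)^\kappa=(m/N^\gamma)^{1+\kappa}$. For $m\ge k_0$, Theorem~\ref{thm:parity} states that $\PP(E_N\le m)\le\ell^C\pi_m$. We now prove a matching bound.

\begin{theorem}[Breakdown of parity]\label{thm:sharp}
Uniformly over real $m$ with $k_0\le m\le N^\gamma$,
\[
\PP(E_N\le\ell^Cm)\ge(1-o(1))\,\pi_m .
\]
\end{theorem}
\begin{proof}
Note that $N^{-\kappa}\le\pi_m\le1$. With a constant $C_3$ to be chosen, put
\begin{equation}\label{eq:levels}
t=\log(N/m)+(2C_1+2)\log\ell,\qquad s_+=t+\log\ell,\qquad s_-=\log(N/m)-C_3\log\ell .
\end{equation}
By \eqref{eq:Q} and $1/2\le\kappa<1$, the event $G\cap Q_t$ fails with probability at most $3/N+3\pi_m/\ell=o(\pi_m)$.

Let $D=\lfloor N/(4m)\rfloor$. We consider pairs of sites $p,q$ in a common true segment with $p+2<q\le p+D$. Call a pair \emph{marked} if $p$ and $q$ are $s_+$-spikes and $\varepsilon_{p+1}\le-(\kappa s_-)^{1/\beta}-1/H$.

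\emph{Marked pairs occur often enough.} Since $k_0\le m$, at least $m$ disjoint intervals of length $D$ lie in true segments. In each half of such an interval choose $\lfloor D/(10w)\rfloor$ disjoint windows. By \eqref{eq:lower}, the center of a window in the right half satisfies the conditions on $q$ with probability at least $\ell^{-C}m/N$. The center of a window in the left half satisfies the conditions on $p$ with probability at least
\[
\ell^{-C}e^{-s_+-\kappa s_-}\ge\ell^{\kappa C_3-C}(m/N)^{1+\kappa}.
\]
These events are independent, so the interval contains a marked pair with probability at least $\ell^{\kappa C_3-C}(m/N)^\kappa$. Here $C$ does not depend on $C_3$, and we fix $C_3>0$ with $\kappa C_3-C\ge1$. The intervals are independent too. Hence a marked pair exists with probability at least $1-e^{-\ell\pi_m}\ge(1-1/N)\pi_m$, where the last step uses concavity.

\emph{The data between them zigzag.} Call a pair \emph{bad} if some optimal partition of $[p+2,q-1]$ at level $s_-$ is not a zigzag. By Lemmas~\ref{lem:local}(b), \ref{lem:zigzag} and~\ref{lem:cluster}, a given pair is bad with probability at most
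\[
\ell^{C_1}\big[2e^{-\kappa s_-}+De^{-(1+\kappa)s_-}\big]\le\ell^C(m/N)^\kappa .
\]
This event is independent of $\varepsilon_p,\varepsilon_{p+1},\varepsilon_q$. By \eqref{eq:tail}, these three values are as large as marking requires with probability at most $\ell^C(m/N)^{2+\kappa}$. There are at most $ND$ pairs, so some pair is both marked and bad with probability at most $\ell^C\pi_m(m/N)^\kappa=o(\pi_m)$.

\emph{There is an odd gap.} With probability at least $(1-o(1))\pi_m$, the event $G\cap Q_t$ holds and some marked pair $(p,q)$ is not bad. By Lemma~\ref{lem:spike}, $\{p\}$ and $\{q\}$ are segments at all levels up to $s_+$. At these levels $B=[p+1,q-1]$ is therefore a block in the sense of Lemma~\ref{lem:blocks}.

At level $s_+$, Lemma~\ref{lem:shape} shows that $\{p\}$ and $\{q\}$ are valleys of the same zigzag, so $k_B^*(\lambda_{s_+})$ is odd. At level $s_-$, Lemma~\ref{lem:spike} makes $\{p+1\}$ a segment, and the rest of $B$ is a zigzag, so $k_B^*(\lambda_{s_-})$ is even. Hence $g_B(\lambda)$ is odd for some $\lambda\in(\lambda_{s_-},\lambda_{s_+}]$. By Lemma~\ref{lem:blocks} the whole sequence has the same gap there.

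We have found two selectable sizes of opposite parity. Both are at least $k^*(\lambda_{s_+})\ge k_0$. By \eqref{eq:count}, both are at most $k^*(\lambda_{s_-})\le\ell^C(k_0+Ne^{-s_-})\le\ell^Cm$.
\end{proof}

To obtain \eqref{eq:main}, take $m=N^\gamma$ in Theorem~\ref{thm:sharp}, and take $m=\lceil N^\gamma/\ell^{C'}\rceil$ with a large constant $C'$ in Theorem~\ref{thm:parity}.

\section{Number of selected models}\label{sec:count}

\subsection{Gaps are polylogarithmic}

The parity law would say little if hardly any sizes were selectable in its range. The next theorem shows that this range contains at least $N^\gamma/\ell^C$ selectable sizes.

\begin{theorem}[Largest gap]\label{thm:gap}
Suppose that every true segment has at least $N^{1-\gamma}$ points. With probability tending to one, $K_{i+1}-K_i\le\ell^C$ for all $i<M_N$ with $K_i\ge k_0$.
\end{theorem}
\begin{proof}
We have $k_0\le N^\gamma$. Define $t$ and $s_+$ by \eqref{eq:levels} with $m=N^\gamma$, and work on $G\cap Q_t$, whose probability tends to one. Since $k^*(\lambda_{3\ell})=k_0$, the breakpoint between $K_i$ and $K_{i+1}$ has a level $s\le3\ell$. By (G3) and Lemma~\ref{lem:spike}, the $\max(s,s_0)$-spikes cut all optimal partitions at that level into common blocks of at most $\ell^Ce^s$ points. By Lemma~\ref{lem:blocks}, the gap comes from one block $B$.

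If $s<s_+$, then $|B|\le\ell^CN^{1-\gamma}$, so $B$ meets at most $\ell^C$ true segments. By \eqref{eq:count} it contains at most $\ell^C$ segments of any optimal partition, which bounds the gap.

If $s\ge s_+$, Lemma~\ref{lem:shape} applies. The changepoints inside $B$ are boundaries between zigzags and boundaries of valleys. Spikes are at distance at least $w$ from the true changes, so the number of the first kind equals the number of true changes inside $B$. It is thus the same for all optimal partitions. The clusters around every second valley are ordered, so (G2) bounds the number of valleys in $B$ by $\ell^C(1+|B|e^{-s})\le\ell^C$. This again bounds the gap.
\end{proof}

\subsection{Iteration counts have a limit strictly between the best and worst case}

Let $M_N^{(j)}$ be the number of indices $i$ with $K_{i+1}-K_i=j$.

\begin{theorem}[Frequencies of gaps]\label{thm:density}
There are constants $\rho_1,\rho_2,\ldots>0$, depending only on $\beta$, such that $\sum_jj\rho_j=1$ and $M_N^{(j)}/N\to\rho_j$ in probability. With $\rho=\sum_j\rho_j$ we have, in probability,
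\[
M_N/N\to\rho\in(0,1),\qquad W_N/N\to2-\rho\in(1,2).
\]
\end{theorem}
\begin{proof}
Fix $\Lambda>0$. By Lemma~\ref{lem:local}(a), a site $p$ with $|z_{p+1}-z_p|>2\sqrt{2\Lambda}$ is a changepoint of every optimal partition with $\lambda\le\Lambda$. Extend the noise to an i.i.d.\ sequence indexed by $\mathbb Z$, and cut it into blocks wherever $|\varepsilon_{p+1}-\varepsilon_p|>2\sqrt{2\Lambda}$. Cuts at even sites are independent, so the length of the block containing a given site has an exponential tail.

If a block starts at $p$, let $\xi_j(p)$ count its breakpoints in $(0,\Lambda]$ with gap $j$, computed from the noise. Otherwise let $\xi_j(p)=0$. These variables are stationary and ergodic in $p$. The sum $\sum_jj\xi_j(p)$ is at most the block length, so it is integrable. Put $\rho_j(\Lambda)=\EE\xi_j(0)$.

The blocks containing some $\tau_i$ or $\tau_i+1$ have expected total length $O(k_0)=o(N)$. On every other block in $[1,N]$ the data are the noise plus a constant, and both cuts are forced changepoints. Lemma~\ref{lem:blocks} and the ergodic theorem now describe the breakpoints of the data in $(0,\Lambda]$. The number with gap $j$ is $N\rho_j(\Lambda)+o_{\PP}(N)$, and the sum of all their gaps is $N\sum_jj\rho_j(\Lambda)+o_{\PP}(N)$. In particular $\rho_j(\Lambda)$ is non-decreasing in $\Lambda$.

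The gaps at the breakpoints above $\Lambda$ sum to $k^*(\Lambda)-1$. Comparison with the fit $\mu$ gives
\[
k^*(\Lambda)\le k_0+\Lambda^{-1}\sum_{p=1}^N\varepsilon_p^2=N\,\EE\varepsilon_1^2/\Lambda+o_{\PP}(N).
\]
All gaps together sum to $N-1$ almost surely. Letting $\Lambda\to\infty$ proves $M_N^{(j)}/N\to\rho_j:=\lim_\Lambda\rho_j(\Lambda)$ and $\sum_jj\rho_j=1$. Since at most $N/n$ gaps exceed $n$, it also proves $M_N/N\to\rho$.

It remains to show that $\rho_j>0$. Put $n=j+1$. Suppose that a vector of length $n$ has unbiased sample variance $v>0$, and that every proper subinterval with at least two points has a larger one. At $\lambda=v$, a segment $I$ then has penalized cost at least $|I|v$, with equality only if $|I|\in\{1,n\}$. So this vector has a gap $j$ at $v$.

For the alternating vector $(1,-1,1,\dots)$, a subinterval of length $r\ge2$ has variance $1+1/r$ if $r$ is odd and $1+1/(r-1)$ if $r$ is even. This gives an example when $n$ is odd or $n=2$. For even $n\ge4$, multiply the two end values by a number $a<1$ close to $1$. The whole vector then has variance $1+(2a^2-1)/(n-1)$. The two subintervals of length $n-1$ have the larger variance $1+a^2/(n-1)$, and the other inequalities remain strict.

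These examples have $v\le2$ and increments of size at most $2$, and the strict inequalities persist in a neighborhood of them. For $\Lambda=3$, a block falls in such a neighborhood with positive probability. Thus $\rho_j\ge\rho_j(3)>0$. Finally $\rho<\sum_jj\rho_j=1$, and $W_N=2N-1-M_N$ gives the last limit.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

For optimal segmentation of a noisy step function, we have shown that the sizes kept by an exact path algorithm follow two regimes. From the true size up to about $N^{1/(1+2^{\beta/2})}$ extra segments, many sizes are kept and all have the parity of the true size. Over the path as a whole, gaps of every size occur with positive frequency, and the frequencies do not depend on the signal.

The results are asymptotic. We have not optimized the powers of $\log N$, and our bounds are not numerically informative at practical sample sizes. The exact logarithmic factor in $E_N$ and the value of $\rho$ remain open. When $k_0$ exceeds $N^\gamma$, Theorem~\ref{thm:parity} still gives parity up to about $N/k_0^{1/\kappa}$ extra segments, which is $N/k_0^2$ for Gaussian noise. We expect this range to be sharp, because a single outlier next to a true change should then break the parity, but we have not proved it.

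\begin{thebibliography}{99}

\bibitem[Boysen et~al.(2009)]{Boysen}
L.~Boysen, A.~Kempe, V.~Liebscher, A.~Munk and O.~Wittich.
Consistencies and rates of convergence of jump-penalized least squares estimators.
\emph{Ann. Statist.} 37, 2009.

\bibitem[Eskenazis et~al.(2018)]{ENT}
A.~Eskenazis, P.~Nayar and T.~Tkocz.
Gaussian mixtures: entropy and geometric inequalities.
\emph{Ann. Probab.} 46, 2018.

\bibitem[Fearnhead and Rigaill(2019)]{FR}
P.~Fearnhead and G.~Rigaill.
Changepoint detection in the presence of outliers.
\emph{J. Amer. Statist. Assoc.} 114, 2019.

\bibitem[Haynes et~al.(2014)]{Haynes}
K.~Haynes, I.~A. Eckley and P.~Fearnhead.
Efficient penalty search for multiple changepoint problems.
arXiv:1412.3617, 2014.

\bibitem[Hocking and Vargovich(2020)]{HV}
T.~Hocking and J.~Vargovich.
Linear time dynamic programming for the exact path of optimal models selected from a finite set.
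arXiv:2003.02808, 2020.

\bibitem[Killick et~al.(2012)]{Killick}
R.~Killick, P.~Fearnhead and I.~A. Eckley.
Optimal detection of changepoints with a linear computational cost.
\emph{J. Amer. Statist. Assoc.} 107, 2012.

\bibitem[Lavielle(2005)]{Lavielle}
M.~Lavielle.
Using penalized contrasts for the change-point problem.
\emph{Signal Processing} 85, 2005.

\bibitem[Siegmund and Venkatraman(1995)]{SV}
D.~Siegmund and E.~S. Venkatraman.
Using the generalized likelihood ratio statistic for sequential detection of a change-point.
\emph{Ann. Statist.} 23, 1995.

\bibitem[van~den Berg and Kesten(1985)]{BK}
J.~van~den Berg and H.~Kesten.
Inequalities with applications to percolation and reliability.
\emph{J. Appl. Probab.} 22, 1985.

\bibitem[Walther(2010)]{Walther}
G.~Walther.
Optimal and fast detection of spatial clusters with scan statistics.
\emph{Ann. Statist.} 38, 2010.

\bibitem[Wang et~al.(2020)]{Wang}
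D.~Wang, Y.~Yu and A.~Rinaldo.
Univariate mean change point detection: penalization, CUSUM and optimality.
\emph{Electron. J. Stat.} 14, 2020.

\bibitem[Wittich et~al.(2008)]{Wittich}
O.~Wittich, A.~Kempe, G.~Winkler and V.~Liebscher.
Complexity penalized least squares estimators: analytical results.
\emph{Math. Nachr.} 281, 2008.

\bibitem[Yao(1988)]{Yao}
Y.-C. Yao.
Estimating the number of change-points via Schwarz' criterion.
\emph{Statist. Probab. Lett.} 6, 1988.

\bibitem[Yao and Davis(1986)]{YaoDavis}
Y.-C. Yao and R.~A. Davis.
The asymptotic behavior of the likelihood ratio statistic for testing a shift in mean in a sequence of independent normal variates.
\emph{Sankhy\=a Ser. A} 48, 1986.

\bibitem[Zheng et~al.(2019)]{Zheng}
C.~Zheng, I.~A. Eckley and P.~Fearnhead.
Consistency of a range of penalised cost approaches for detecting multiple changepoints.
arXiv:1911.01716, 2019.

\end{thebibliography}
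\end{document}
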